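# Bayesian Pyramids Revisited: An Elementary Identifiability Proof from Two Boolean Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Pyramids explain multivariate categorical data through several layers of binary latent variables. Gu and Dunson showed that the graphs and conditional probability tables linking these layers are identifiable when every binary latent variable has three pure children. Their proof rests on Kruskal's theorem for three-way tensors. We give a short, self-contained proof that uses neither a tensor uniqueness theorem nor an eigendecomposition. Two pure children of a latent variable yield unbiased scores $u$ and $v$ for it, so $u-v$ and $u(1-v)$ have conditional mean zero. A dimension count with the third children carries these identities over to any competing model, and they force its latent classes to be the true ones. The proof works under a weaker inequality constraint than the original. We also determine exactly what can be identified about the root variable, for which the original statement needs an additional hypothesis.

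## 1 Introduction

Test responses, survey answers and nucleotide sequences are long vectors of categories, and it is often natural to explain them by a few hidden traits that are either present or absent. Cognitive diagnosis models use one layer of such traits (Xu, 2017), and deep belief networks stack several (Hinton et al., 2006). A fitted trait can be given a scientific meaning only if the model is identifiable, that is, if the law of the data determines the parameters up to renaming.

Gu and Dunson (2023) introduced Bayesian Pyramids as a multilayer family with such a guarantee. Their main result, Theorem 4, asks that each binary latent variable have three *pure* children, meaning children with no other parent. The proof encodes each graph in a constraint matrix, establishes the rank of certain Khatri–Rao products, applies the theorem of Kruskal (1977), and removes the resulting scaling ambiguity.

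We replace these steps with one observation. The indicator of a suitable category of a pure child can be shifted and rescaled so that its conditional mean equals its parent $\alpha_k$. Let $u_k$ and $v_k$ be such scores from two children. Since $\alpha_k$ is binary,

$$
\mathbb E[u_k-v_k\mid\alpha]=0,\qquad \mathbb E[u_k(1-v_k)\mid\alpha]=0. \tag{1}
$$

Using the third children, a dimension count shows that (1) also holds within each latent class of any competing model of the same size. In such a class, $u_k$ and $v_k$ therefore have a common mean $t$ with $t(1-t)=0$. So each competing class carries a binary vector, and that vector is its true label.

The argument gives strict identifiability with unknown graphs, arbitrary categorical responses and no parametric form for the tables. The competing model need not have pure children. Two points in the printed statement of Theorem 4 require care. It leaves implicit a positivity assumption that its proof uses, and its clause about the root variable is false without a further hypothesis. We give examples for both points and prove the exact statement about the root.

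Section 2 sets up the model and reviews earlier proofs. Section 3 states the results, first for one layer and then for the pyramid, and Section 4 concludes. All proofs are in the Supplement, where Sections S.1–S.4 form the complete proof of the main theorem.

## 2 Bayesian Pyramids and Their Latent Class Representations

### 2.1 The Multilayer Model

Write $[n]=\{1,\dots,n\}$. The observed vector is $\alpha^{(0)}=y$, with $K_0=p$ coordinates $y_j\in[d_j]$. Above it lie binary layers $\alpha^{(m)}\in\{0,1\}^{K_m}$ for $m=1,\dots,D-1$, and a root $z\in[B]$.

The variables are generated from the top down, and the coordinates of each layer are drawn independently given the layer above. The root has law $\tau$, and $\eta$ denotes the conditional probability tables of $\alpha^{(D-1)}$ given $z$. For $m=1,\dots,D-1$,

$$
\mathbb P\big(\alpha^{(m-1)}=x\mid \alpha^{(m)}=a\big)=\prod_{j=1}^{K_{m-1}}\lambda^{(m)}_j(x_j\mid a).
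$$

The binary matrix $G^{(m)}=(g^{(m)}_{jk})$ records the parents: $\lambda^{(m)}_j(\cdot\mid a)$ depends only on those $a_k$ with $g^{(m)}_{jk}=1$. Let $\nu^{(m)}$ be the marginal law of $\alpha^{(m)}$. We use three conditions, each for $m=1,\dots,D-1$.

- **(C1)** Every variable in layer $m$ has at least three pure children. Equivalently, $G^{(m)}$ contains three disjoint copies of the identity matrix $I_{K_m}$.
- **(C2)** For every variable in layer $m-1$, some configuration of its parents gives it a conditional distribution that no other configuration of its parents gives.
- **(C3)** Every entry of $\nu^{(m)}$ is positive.

Condition (C1) is the graph condition of Gu and Dunson. Their inequality constraint reads

$$
\lambda^{(m)}_j(c\mid a)\neq\lambda^{(m)}_j(c\mid a')\quad\text{if } a\succeq G^{(m)}_{j,:}\text{ and } a'\not\succeq G^{(m)}_{j,:}, \tag{2}
$$

where $\succeq$ is the coordinatewise order. It implies (C2), with all parents equal to one as the distinguished configuration. Condition (C3) is a hypothesis of their Corollary 1, which they apply at every layer. It cannot be omitted (Example 2).

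A *relabeling* of a binary layer permutes its variables and exchanges the values 0 and 1 for some of them. It does not change the law of $y$. Gu and Dunson rule out the exchanges by fixing the directions of the inequalities (2) in advance; see their Remark 2. We need only the following form of that convention.

- **(O)** For each variable in layers $0,\dots,D-2$ with exactly one parent, the difference $\lambda_j(1\mid \text{parent}=1)-\lambda_j(1\mid \text{parent}=0)$ has a prescribed nonzero sign. A single sign is used within each latent layer, so the convention does not depend on how latent variables are numbered.

### 2.2 Viewing One Layer as a Latent Class Model

A *latent class representation* of a categorical vector $x=(x_1,\dots,x_n)$ consists of a finite set $\mathcal H$, a probability vector $\nu$ on it, and probability tables $\lambda_j$ such that

$$
\mathbb P(x=c)=\sum_{a\in\mathcal H}\nu_a\prod_{j=1}^n\lambda_j(c_j\mid a).
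$$

Each latent layer of a pyramid gives such a representation of the layer below it.

We compare a true representation $(\mathcal H,\nu,\lambda)$ with a competing representation $(\bar{\mathcal H},\bar\nu,\bar\lambda)$ of the same law. Let $E_a$ and $\bar E_b$ denote expectation under the product distributions of the classes $a\in\mathcal H$ and $b\in\bar{\mathcal H}$. For every real function $f$ of $x$,

$$
\sum_a\nu_a\,E_af=\sum_b\bar\nu_b\,\bar E_bf. \tag{3}
$$

We also have the *product rule*: if $f$ and $g$ involve disjoint sets of coordinates, then $E_a[fg]=E_af\,E_ag$ and $\bar E_b[fg]=\bar E_bf\,\bar E_bg$. We say that $f$ *avoids* $I\subseteq[n]$ if it involves only coordinates outside $I$.

**Definition 1.** A *decoder* on $I$ is a family $(U_a)_{a\in\mathcal H}$ of real functions of $(x_j)_{j\in I}$ such that $E_{a'}U_a=\mathbf 1\{a'=a\}$ for all $a,a'\in\mathcal H$.

**Definition 2.** A *matching* is a bijection $\phi:\bar{\mathcal H}\to\mathcal H$ such that $\bar\nu_b=\nu_{\phi(b)}$ and $\bar\lambda_j(\cdot\mid b)=\lambda_j(\cdot\mid\phi(b))$ for all $b$ and $j$.

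Thus a decoder consists of unbiased estimators of the true class indicators. A matching shows that two representations differ only in the names of their classes.

### 2.3 Connections to Existing Proofs

Allman et al. (2009) made Kruskal's theorem a standard tool for latent class models. It remains the key step in recent work on binary latent layers (Lee and Gu, 2025; Feldman and Gu, 2026; Zhang et al., 2026). Rhodes (2010) and Lovitz and Petrov (2023) give alternative proofs of that theorem.

The simplest earlier route known to us replaces Kruskal's theorem by the special case attributed to Jennrich (Harshman, 1970); see also Hu (2008) and Allman et al. (2014, Theorem 3). On that route one checks the ranks of the block probability matrices, passes to invertible submatrices, and diagonalizes a commuting family. One then shows that the joint eigenspaces are one-dimensional, and normalizes and aligns the eigenvectors. Our dimension count corresponds to the invertibility step. The two identities (1) replace all the later steps and give the matching by a formula.

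Two other approaches avoid Kruskal's theorem but prove different statements. Xu (2017) treats binary responses with a known graph and monotone tables, by a five-step argument with an induction over latent patterns. Gu (2025) recovers the graph of a bipartite model from ranks of tensor unfoldings.

Several of our ingredients are borrowed. The scores are the usual correction for a misclassified binary response (Warner, 1965). Products of shifted responses are central to Xu (2017). Gordon et al. (2021) use combinations of conditionally independent observations to imitate powers of a conditional mean. Recovering latent coordinates from coincidences among mixture components appears in Kivva et al. (2021). To our knowledge, the proof of Proposition 1 through (1) and the use of (C2) in Proposition 2 are new.

## 3 Identifiability of Latent Class Layers and Bayesian Pyramids

### 3.1 Identifiability of a Single Layer

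Throughout this subsection, the two representations have the same law, every $\nu_a$ is positive, and $|\bar{\mathcal H}|\le|\mathcal H|$. The first result contains all the linear algebra that the main theorem needs.

**Lemma 1.** *Let $U$ and $V$ be decoders on disjoint sets $I$ and $J$.*

*(a) If $f$ avoids $I$ and $E_af=0$ for all $a$, then $\bar E_bf=0$ for all $b$.*

*(b) If a map $\phi:\bar{\mathcal H}\to\mathcal H$ satisfies $\bar E_bU_a=\bar E_bV_a=\mathbf 1\{\phi(b)=a\}$ for all $a$ and $b$, then it is a matching.*

Applying part (a) to the identities (1) produces the map required in part (b).

**Proposition 1.** *Let $\mathcal H=\{0,1\}^K$. Suppose that for each $k\in[K]$ there are three indices $j$ for which $\lambda_j(\cdot\mid a)$ is a nonconstant function of $a_k$ alone. Then a matching exists.*

When both representations have $K$ binary variables, a matching could in principle be any of the $(2^K)!$ permutations of the cube. A counting argument shows that it respects the coordinates.

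**Proposition 2.** *Let $\mathcal H=\bar{\mathcal H}=\{0,1\}^K$. Suppose the two representations have graphs $G$ and $\bar G$, both satisfy (C2), and each latent variable has a pure child in $G$. Then every matching is a relabeling, and it carries $\bar G$ to $G$.*

Lemma 1 also gives the strict identifiability theorem for constrained latent class models. We use that theorem only for the root, and the main theorem does not depend on it. Call $S\in\{0,1\}^{n\times\mathcal H}$ a *constraint matrix* for $\lambda$ if, for each $j$, the classes with $S_{ja}=0$ share one distribution $\lambda_j(\cdot\mid a)$, and no class with $S_{ja}=1$ has that distribution.

**Theorem 1** (Gu and Dunson, 2023, Theorem 1). *Let $S$ be a constraint matrix for $\lambda$, and let $[n]=I_1\cup I_2\cup I_3$ be a partition. Suppose that*

*(a) each of the submatrices $S_{I_1,:}$ and $S_{I_2,:}$ has distinct columns;*

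*(b) for any $a\ne a'$, some $j\in I_3$ has $\lambda_j(\cdot\mid a)\neq\lambda_j(\cdot\mid a')$.*

*Then a matching exists.*

**Remark 1.** The matrix $S$ is then identified under the ordering convention of Gu and Dunson, provided every row is required to contain a zero. Indeed, under that convention the zeros of row $j$ mark the minimizers of $a\mapsto\lambda_j(1\mid a)$, or the maximizers, according to the prescribed direction. The proviso is needed because a row of ones imposes no constraint.

### 3.2 Identifiability of the Multilayer Pyramid

Applying Propositions 1 and 2 from the bottom layer upward gives the main theorem.

**Theorem 2** (Gu and Dunson, 2023, Theorem 4). *Let $\Theta$ be a Bayesian Pyramid satisfying (C1)–(C3). Let $\bar\Theta$ be a pyramid with the same depth and widths $K_1,\dots,K_{D-1}$ that satisfies (C2) and gives the same law of $y$. Then, after a relabeling of each binary layer of $\bar\Theta$,*

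$$
\bar G^{(m)}=G^{(m)},\qquad \bar\lambda^{(m)}=\lambda^{(m)},\qquad \bar\nu^{(m)}=\nu^{(m)},\qquad m=1,\dots,D-1.
$$

*If both pyramids obey (O), the relabelings only permute variables. If $\bar\Theta$ also satisfies (C1) and (C3), equality of the widths need not be assumed.*

In particular, the probability tensor $\nu^{(D-1)}$ of the deepest binary layer is identifiable. This is also where the original proof ends. The next result describes all the remaining ambiguity.

**Corollary 1.** *Up to relabeling, the pyramids $\bar\Theta$ in Theorem 2 are exactly those obtained from $\Theta$ by replacing $(\tau,\eta)$ with a root that gives the same $\nu^{(D-1)}$. In particular, $(\tau,\eta)$ is identifiable up to labels in each of the following cases.*

*(a) The number $B$ is known, and $(\tau,\eta)$, as a representation of $\alpha^{(D-1)}$, has positive weights and satisfies the hypotheses of Theorem 1.*

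*(b) The root is itself a binary vector of known length, and the hypotheses of Theorem 2 hold for it as a further layer.*

The printed Theorem 4 lists the root parameters among the identifiable ones with no such condition. Some condition is necessary, and Gu and Dunson do impose one when they treat the root in their Proposition 3(b).

**Example 1.** Take $D=2$, $K_1=1$ and $B=2$, with three binary observations satisfying $\mathbb P(y_j=1\mid\alpha)=1/4+\alpha/2$. Write $\eta_z=\mathbb P(\alpha=1\mid z)$. The roots

$$
\tau=(\tfrac12,\tfrac12),\quad \eta=(\tfrac14,\tfrac34)\qquad\text{and}\qquad\bar\tau=(\tfrac13,\tfrac23),\quad \bar\eta=(\tfrac14,\tfrac58)
$$

both give $\mathbb P(\alpha=1)=1/2$, and hence the same law of $y$. Both pyramids satisfy (C1), (C3) and (2), but $\bar\tau$ is not a permutation of $\tau$.

**Example 2.** Condition (C3) cannot be dropped. Let $K_1=2$ and $\alpha_1=\alpha_2$ almost surely. Give each variable three pure children, and add a seventh child with both parents. Its conditional distribution at $\alpha=(0,1)$ does not enter the law of $y$, so it is not identifiable.

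**Example 3.** Condition (C2) is strictly weaker than (2). Suppose a child has one distribution when all its parents are zero and a different one otherwise, as in the Boolean model of Gu and Dunson's Example 3. With two or more parents, (2) fails. Condition (C2) holds at the all-zero configuration, so Theorem 2 covers this model.

## 4 Discussion

The proof explains the number three in (C1). Two children are needed to express $\alpha_k^2=\alpha_k$ as a statement about observable functions. The third children carry that statement to a competing model. Positivity makes the linear map in Lemma 1 onto, and the bound on the number of competing classes then makes it one-to-one.

Our results concern strict identifiability. We have not revisited the generic identifiability results of Gu and Dunson. There a latent variable may have no pure child, and scores built from single coordinates need not exist.

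## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Allman, E. S., Rhodes, J. A., Stanghellini, E., and Valtorta, M. (2014). Parameter identifiability of discrete Bayesian networks with hidden variables. arXiv:1406.0541.

Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.

Gordon, S. L., Mazaheri, B., Rabani, Y., and Schulman, L. J. (2021). Source identification for mixtures of product distributions. *Conference on Learning Theory*. arXiv:2012.14540.

Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.

Gu, Y. and Dunson, D. B. (2023). Bayesian Pyramids: identifiable multilayer discrete latent structure models for discrete data. *Journal of the Royal Statistical Society, Series B*, 85:399–426. arXiv:2101.10373.

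Harshman, R. A. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 16:1–84.

Hinton, G. E., Osindero, S., and Teh, Y.-W. (2006). A fast learning algorithm for deep belief nets. *Neural Computation*, 18:1527–1554.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: a general solution. *Journal of Econometrics*, 144:27–61.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2021). Learning latent causal graphs via mixture oracles. *Advances in Neural Information Processing Systems*, 34.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138.

Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

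Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 11:e27.

Rhodes, J. A. (2010). A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra and its Applications*, 432:1818–1824.

Warner, S. L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60:63–69.

Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Annals of Statistics*, 45:675–707.

Zhang, W., Wang, Y., and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.

## Supplement: Technical Proofs

### S.1 Proof of Lemma 1

Let $f$ avoid $I$. Applying (3) to $U_af$ and using the product rule gives

$$
\nu_a\,E_af=\sum_b\big(\bar\nu_b\,\bar E_bU_a\big)\,\bar E_bf,\qquad a\in\mathcal H. \tag{S.1}
$$

(a) By (S.1), a linear map $\mathbb R^{\bar{\mathcal H}}\to\mathbb R^{\mathcal H}$ that does not depend on $f$ sends $(\bar E_bf)_b$ to $(\nu_aE_af)_a$. The choices $f=V_{a'}$ show that its range contains a positive multiple of every standard basis vector. The map is therefore onto. Since $|\bar{\mathcal H}|\le|\mathcal H|$, it is also one-to-one, which proves (a).

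(b) Under the hypothesis, (S.1) and its counterpart for $V$ become

$$
\nu_a\,E_af=\sum_{b:\,\phi(b)=a}\bar\nu_b\,\bar E_bf\qquad\text{whenever $f$ avoids $I$ or avoids $J$.}
$$

Take $f=1$. Since every $\nu_a$ is positive, $\phi$ is onto. Hence it is a bijection, and $\bar\nu_b=\nu_{\phi(b)}$. Now take $f=\mathbf 1\{x_j=c\}$, which avoids at least one of the disjoint sets $I$ and $J$. This gives $\bar\lambda_j(c\mid b)=\lambda_j(c\mid\phi(b))$. ∎

### S.2 Proof of Proposition 1

Let $j$ be one of the three indices attached to $k$. Choose a category $c$ whose probabilities $q_0$ and $q_1$, under $a_k=0$ and $a_k=1$ respectively, are different. Then

$$
E_a\!\left[\frac{\mathbf 1\{x_j=c\}-q_0}{q_1-q_0}\right]=a_k .
$$

Call the three scores obtained in this way $u_k,v_k,w_k$. The $3K$ scores involve $3K$ different coordinates. Put

$$
U_a=\prod_{k:\,a_k=1}u_k\prod_{k:\,a_k=0}(1-u_k),
$$

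and define $V_a$ and $W_a$ in the same way from the $v_k$ and the $w_k$. By the product rule, $U,V,W$ are decoders on three disjoint sets.

The functions $u_k-v_k$ and $u_k(1-v_k)$ avoid the set used by $W$, and both have mean zero under every $E_a$. Lemma 1(a), applied to the pair $(W,U)$, and the product rule give

$$
\bar E_bu_k=\bar E_bv_k,\qquad (\bar E_bu_k)(1-\bar E_bv_k)=0 .
$$

So the common value $\phi_k(b):=\bar E_bu_k=\bar E_bv_k$ is 0 or 1. With $\phi=(\phi_1,\dots,\phi_K)$, the product rule yields

$$
\bar E_bU_a=\bar E_bV_a=\mathbf 1\{\phi(b)=a\}.
$$

By Lemma 1(b), $\phi$ is a matching. ∎

### S.3 Proof of Proposition 2

Let $\phi$ be a matching, and let $x_j$ be a pure child of the $k$th latent variable in $G$. By (C2), the map $b\mapsto\bar\lambda_j(\cdot\mid b)=\lambda_j(\cdot\mid\phi(b))$ has exactly two level sets, $\{\phi_k=0\}$ and $\{\phi_k=1\}$. Each has $2^{K-1}$ elements.

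Suppose $x_j$ has $r$ parents in $\bar G$. By (C2) for the competing representation, one level set is obtained by fixing the values of these parents, so it has $2^{K-r}$ elements. Hence $r=1$. If $\sigma(k)$ denotes this single parent, then $\phi_k$ is either $b\mapsto b_{\sigma(k)}$ or $b\mapsto 1-b_{\sigma(k)}$. Since $\phi$ is injective, it involves every coordinate of $b$. Thus $\sigma$ is a permutation and $\phi$ is a relabeling.

Finally, under (C2), changing any one parent in the distinguished configuration changes the child's distribution. In both representations, the parents of a variable are therefore exactly the coordinates on which its table depends. It follows that $\bar g_{j,\sigma(k)}=g_{jk}$ for all $j$ and $k$. ∎

### S.4 Proof of Theorem 2

Relabelings preserve (C1)–(C3). Suppose the layers of $\bar\Theta$ below layer $m$ have been relabeled so that $\alpha^{(m-1)}$ has the same law in both pyramids. For $m=1$ this is the hypothesis.

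The two $m$th layers are then latent class representations of this law, each with $2^{K_m}$ classes. Proposition 1 gives a matching, and Proposition 2 shows that it is a relabeling that aligns the graphs. After applying it, we have $\bar G^{(m)}=G^{(m)}$, $\bar\lambda^{(m)}=\lambda^{(m)}$ and $\bar\nu^{(m)}=\nu^{(m)}$. The last equality continues the induction.

Suppose both pyramids obey (O) and the lower layers have only been permuted, which preserves (O). If the $m$th relabeling exchanged the values of a variable, a pure child of that variable would have opposite signs in the two pyramids. So this relabeling is also a permutation.

If both pyramids satisfy (C1)–(C3) and the widths are not assumed equal, first apply Proposition 1 at step $m$ with a layer of maximal width as the true one. A matching is a bijection, so $\bar K_m=K_m$, and the step proceeds as before. ∎

### S.5 Proof of Theorem 1

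The construction of decoders below condenses the triangularity argument in Gu and Dunson's Proposition 2. The second identity in (S.2) is a coordinatewise form of the eigenvector equation in Jennrich's argument.

For each $j$, there is a function $s_j$ of $x_j$ such that $E_as_j\ne0$ exactly when $S_{ja}=1$. If row $j$ has no zero, take $s_j=1$. Otherwise, let $\lambda_j^0$ be the distribution shared by the classes with $S_{ja}=0$. Choose a vector $t$ that is orthogonal to none of the finitely many nonzero vectors $\lambda_j(\cdot\mid a)-\lambda^0_j$ with $S_{ja}=1$, and take $s_j=t_{x_j}-\langle t,\lambda_j^0\rangle$.

Set $T_a=\prod_{j\in I_1:\,S_{ja}=1}s_j$. Then $E_{a'}T_a\neq0$ exactly when $S_{I_1,a'}\succeq S_{I_1,a}$. List the classes by the number of ones in their columns of $S_{I_1,:}$. These columns are distinct, so the matrix $(E_{a'}T_a)$ is triangular with nonzero diagonal. Suitable linear combinations of the $T_a$ therefore form a decoder $U$ on $I_1$. In the same way there is a decoder $V$ on $I_2$.

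For $j\in I_3$, the functions $\sum_aV_a-1$ and $V_a\cdot\big(\mathbf 1\{x_j=c\}-\lambda_j(c\mid a)\big)$ avoid $I_1$ and have mean zero in every true class. Lemma 1(a) and the product rule give

$$
\sum_a\bar E_bV_a=1,\qquad(\bar E_bV_a)\big(\bar\lambda_j(c\mid b)-\lambda_j(c\mid a)\big)=0. \tag{S.2}
$$

Fix $b$. By the first identity, $\bar E_bV_a\ne0$ for some $a$. By the second, any such $a$ has the same tables on $I_3$ as $b$. By hypothesis (b), only one true class has those tables; call it $\phi(b)$. Hence $\bar E_bV_a=\mathbf 1\{\phi(b)=a\}$.

The description of $\phi(b)$ through the tables on $I_3$ does not involve $V$. Exchanging $I_1$ and $I_2$ therefore gives $\bar E_bU_a=\mathbf 1\{\phi(b)=a\}$ for the same $\phi$. By Lemma 1(b), $\phi$ is a matching. ∎

### S.6 Proof of Corollary 1

By Theorem 2, every such $\bar\Theta$ has the stated form. Conversely, the law of $y$ depends on the root only through $\nu^{(D-1)}$, and (C2) does not involve the root. So every replacement of the stated kind is a valid competitor.

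In case (a), the two roots are representations of $\nu^{(D-1)}$ with $B$ classes, and Theorem 1 matches them. In case (b), the induction in Section S.4 runs for one more step and identifies $\tau$, $\eta$ and the top graph. ∎
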